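# Task-Agnostic Queries and Weights Attain the Exact Minimax Risk of Active Domain Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

In active domain adaptation, a learner holds a labeled source dataset $S$ and an unlabeled target pool $T$, and may buy $k$ target labels. A task-agnostic method fixes its queries and training weights before it sees any label. We show that, in the worst case over tasks, this restriction costs nothing, even in the leading constant.

For every $S$, $T$ and $k$, and every convex assumption relating the two domains, we give a convex program whose value is the minimax excess risk of fully adaptive learners. The characterization is always tight up to an absolute constant. It becomes exact, uniformly over instances, as the number of hypotheses grows. The value is achieved by reweighted empirical risk minimization on a random query set.

Under the transport assumption of Guo et al. (2026), the program is a fractional relaxation of their NP-hard Regularized Transport Weighting problem. It is solvable in polynomial time and can beat every fixed query set by a factor of order $\sqrt k$. For binary classification with VC classes, we characterize the minimax risk up to a factor of the order of the doubling dimension of $T$.

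## 1 Introduction

Labels from a related source domain are often plentiful when target labels are scarce. Their value depends on how the source covers the target and on what is assumed to carry over between the two. A few well-placed target labels can make up for poor coverage.

**Active Domain Adaptation.** Guo et al. (2026) study *task-agnostic* methods, which choose queries and weights from the features alone, so that one expensive measurement serves many prediction tasks. Their Regularized Transport Weighting (RTW) objective adds a transport cost to a penalty on concentrated weights. They prove that it bounds the excess risk and is supermodular in the query set. Minimizing it is NP-hard, and they give no lower bound on the risk. This leaves a basic question open:

<p align="center"><em>What is the smallest risk achievable with a given source, target and budget, and can a task-agnostic method achieve it?</em></p>

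### 1.1 Model and Our Contributions

Let $X$ be the disjoint union of finite sets $S$ and $T$. Write $N=|T|$ and $\mu(f)=N^{-1}\sum_{t\in T}f(t)$. The budget is an integer $0\le k\le N$.

A *task* consists of a label space, a hypothesis class $\mathcal H$ and a loss $\ell$ with values in $[0,1]$. The points $x\in X$ carry independent labels $Y_x$ with unknown laws. Put $g_h(x)=\mathbb E\,\ell(h(x),Y_x)$, and let $h^*$ minimize $\mu(g_h)$. The *excess risk* of $h$ is $\mu(g_h-g_{h^*})$. We assume throughout that minimizers exist, and we use $C$ for absolute constants.

We compare two kinds of learner.

- An **adaptive learner** knows the task and sees the source labels. It queries up to $k$ distinct target points, each chosen from everything seen so far, and outputs any $\hat h\in\mathcal H$. It may be randomized.
- A **reweighting rule** is a random set $A\subseteq T$ with $|A|\le k$, together with weights $(\omega_x)_{x\in X}$. Neither depends on the labels or on the task. It outputs a minimizer of $\sum_{x\in S\cup A}\omega_x\ell(h(x),Y_x)$.

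**The Exact Minimax Risk.** Our main result, Theorem 3.1, computes the minimax risk of adaptive learners over tasks with $M$ hypotheses, up to a factor $1-o(1)$ that depends only on $M$. Reweighting rules attain this value. The theorem holds under every convex assumption on the conditional risks.

**Fractional Transport Weighting (FTW).** Let $c$ be a pseudometric on $X$. When risk differences are Lipschitz for $c$, the optimal rule comes from a relaxation of RTW.

> **Definition 1.1.** A *design* is a vector $q\in[0,1]^T$ with $\sum_tq_t=k$. Put $m_x=1$ on $S$ and $m_x=q_x$ on $T$.
>
> A *plan* is a nonnegative matrix $\pi$ on $X\times T$. Its loads are $w_x=\sum_t\pi_{xt}$ and its unsent masses are $\nu_t=1/N-\sum_x\pi_{xt}$. We require $\nu\ge0$, and $w_x=0$ whenever $m_x=0$. Define
> $$\mathrm{FTW}_\beta=\inf_{q,\pi}\ \underbrace{\sum_{x,t}\pi_{xt}c(x,t)+\sum_t\nu_t}_{\mathrm{bias}(\pi)}+\underbrace{\beta\Big(\sum_x\frac{w_x^2}{m_x}\Big)^{1/2}}_{\text{regularization}}.\tag{1}$$

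If $q$ is the indicator of a query set and $\nu=0$, then (1) is the unsquared RTW objective. Allowing fractional $q$ can reduce the value by an unbounded factor. Nevertheless, the fractional value is the true risk. It is achieved by querying $t$ with probability $q_t$ and training with weights $w_x/m_x$.

Theorem 3.2 identifies the regularizer that gives the exact constant, and shows that the quadratic one loses at most a factor of two.

**Binary Classification.** Conditional $0$–$1$ risks jump at decision boundaries, so their differences are rarely Lipschitz. Theorem 4.1 assumes only that the regression function is Lipschitz. A variant of (1) then gives the minimax risk over classes of VC dimension $d$. The gap between the bounds is a constant in bounded doubling dimension and $O(\log N)$ in every metric.

## 2 Related Work

**Task-agnostic selection.** De Mathelin et al. (2022), Mahmood et al. (2022) and Guo et al. (2026) select queries by geometric objectives and prove upper bounds on the risk. Axiotis et al. (2024) use randomized, clustering-based selection to estimate an average loss. Montiel Olea et al. (2024) show that $k$-median gives the minimax-regret choice of experimental sites among *nonrandom* choices, when heterogeneity between sites is large.

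**Minimax theory.** Kpotufe and Martinet (2021) and Hanneke and Kpotufe (2019, 2024) obtain minimax transfer rates over families of source–target pairs described by an exponent or a modulus. Harding et al. (2026) study minimax data collection from biased sources under a budget. Without a source, there are known regimes in which active queries do not improve the worst-case rate (Castro et al., 2005; Hanneke and Yang, 2015). To our knowledge, no earlier result gives the minimax risk for each source, target and budget with its leading constant.

**Techniques.** We build on the following ideas.

- Duality between linear estimators and a modulus of continuity is due to Donoho (1994) and Juditsky and Nemirovski (2009). Armstrong and Kolesár (2021) apply it to Lipschitz weighting. Elfving (1952) gave the corresponding duality for designs.
- Additive scores suffice for convex families of channels (Csiszár and Narayan, 1995).
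- Our exact lower bound follows the strong converse of Arimoto (1973), which tolerates feedback (Polyanskiy and Verdú, 2010).
- We sample with the determinantal designs of Loonis and Mary (2019).
- For classification, we move labels along a transport plan, as in Courty et al. (2017). We also use local radii in the spirit of Mettu and Plaxton (2003).

## 3 The Minimax Risk and Generalization Guarantees

A **convex assumption** is a nonempty compact convex set $\mathcal K\subseteq[0,1]^X\times[0,1]^X$ such that $(a,b)\in\mathcal K$ implies $(a,a)\in\mathcal K$. The label laws *satisfy* $\mathcal K$ if $(g_{h^*},g_h)\in\mathcal K$ for all $h\in\mathcal H$. The condition on $(a,a)$ corresponds to the case $h=h^*$.

Examples include the following, and their intersections:

- $b-a$ is Lipschitz, lies in a ball of a reproducing kernel Hilbert space, or has bounded graph total variation;
- $a=0$ (realizability), or $\mu(a)\le\epsilon$ (small loss);
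- the average of $b-a$ on $S$ is at least $(\mu(b-a))_+^\gamma$ for a given $\gamma\ge1$ (a transfer exponent).

Fix $M\ge2$ and put $L=\log M$. Taking suprema over tasks with $|\mathcal H|\le M$ and laws satisfying $\mathcal K$, define
$$R_{\rm ad}=\sup_{\text{task}}\ \inf_{\text{adaptive}}\ \sup_{\text{laws}}\mathbb E\,\mu(g_{\hat h}-g_{h^*}),\qquad R_{\rm rw}=\inf_{\text{reweighting}}\ \sup_{\text{task, laws}}\mathbb E\,\mu(g_{\hat h}-g_{h^*}).$$
Both learners know $\mathcal K$ and $M$. Clearly $R_{\rm ad}\le R_{\rm rw}$.

Let $\mathrm{kl}(a\|b)$ be the relative entropy between Bernoulli laws with means $a$ and $b$. Set
$$I(a,b)=\max_{A\subseteq T,\ |A|=k}\ \sum_{x\in S\cup A}\mathrm{kl}(a_x\|b_x),$$
$$\Phi=\max\{\mu(b-a):\ (a,b)\in\mathcal K,\ I(a,b)\le\log M\}.\tag{2}$$
The function $I$ is convex and can be evaluated by sorting, so (2) is a convex program.

**Theorem 3.1.** *For every $S$, $T$, $k$, $M\ge2$ and convex assumption $\mathcal K$,*
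$$\max\Big\{\frac1C,\ 1-\frac{C\log(2+L)}{\sqrt L}\Big\}\,\Phi\ \le\ R_{\rm ad}\ \le\ R_{\rm rw}\ \le\ \Phi .$$

An optimal pair in (2) is hard for *every* query set. If one hypothesis with risk function $a$ is hidden among $M-1$ with risk function $b$, then no sequence of queries collects more than the $\log M$ nats needed to find it.

In the other direction, the minimax theorem gives one design and one additive score that work against all pairs at once. A score on $\{0,1\}$ is affine, so maximizing it is weighted empirical risk minimization. The proof is in Appendix A.

### 3.1 Fractional Transport Weighting

Let $\mathcal K_c$ consist of the pairs for which $b-a$ is $1$-Lipschitz for $c$. The cost condition of Guo et al. (2026) implies this assumption. Our hard instances satisfy their condition as well, so the results hold under either one.

Define $\Lambda(0)=0$, and for $\omega>0$,
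$$\Lambda(\omega)=z-1-\log z,\qquad z=\frac{\omega}{1-e^{-\omega}}.$$

**Theorem 3.2.** *For $\mathcal K=\mathcal K_c$,*
$$\Phi=\inf_{q,\pi,\alpha>0}\ \mathrm{bias}(\pi)+\alpha\Big[\log M+\sum_xm_x\,\Lambda\Big(\frac{w_x}{\alpha m_x}\Big)\Big].\tag{3}$$
*Moreover, $\Phi\le\mathrm{FTW}_\beta\le2\Phi$ for $\beta=\sqrt{L/2}$. Every feasible point of either program gives a reweighting rule, with weights $w_x/m_x$, whose expected excess risk is at most its objective value.*

Infinite classes are handled up to constants.

**Corollary 3.3.** *Replace the condition $|\mathcal H|\le M$ by the condition that the loss class has pseudo-dimension at most $d$, for an integer $d\ge1$. Then, under $\mathcal K_c$,*
$$\mathrm{FTW}_{\sqrt d}/C\le R_{\rm ad}\le R_{\rm rw}\le C\,\mathrm{FTW}_{\sqrt d}.$$

Both results are proved in Appendix B. If $T$ is an i.i.d. sample, passing to the population risk adds the usual $O(\sqrt{d/N})$ term, as in Guo et al. (2026, Theorem 3.2).

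## 4 Our Algorithm and Optimality Guarantees

### 4.1 Randomized querying algorithm

> **Algorithm 1: Fractional Transport Weights**
>
> **Inputs:** $S$, $T$, costs $c$, budget $k$, class size $M$.
>
> 1. Solve (3) to obtain $q$ and $w$.
> 2. Draw a set $A$ of exactly $k$ target points with marginals $q$, using Lemma A.1.
> 3. Output $A$ and the weights $w_x/m_x$ for $x\in S\cup A$.

After the substitution $y=\alpha m$, program (3) is jointly convex and has polynomial size. Step 2 samples a projection determinantal process. Both steps take polynomial time to any prescribed accuracy.

### 4.2 Guarantees for Binary Classification

Now let $Y_x\in\{\pm1\}$ and use the $0$–$1$ loss. Assume only that $\eta(x)=\mathbb EY_x$ is $1$-Lipschitz. Let $R_{\rm ad}^{\rm cl}$ be the adaptive minimax risk, maximized over classes of VC dimension at most $d$, where $d\ge1$.

Write $B(t,r)$ for the closed ball in $X$, and $m(B)=\sum_{x\in B}m_x$. The accuracy of a local average at $t$ is
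$$r_m(t)=\min\Big\{1,\ \min_{r\ge0}\big(r+m(B(t,r))^{-1/2}\big)\Big\}.$$
We modify (1) by charging unsent mass at this price:
$$\Psi=\inf_{q,\pi}\ \sum_{x,t}\pi_{xt}c(x,t)+\sum_t\nu_t\,r_m(t)+\Big(d\sum_x\frac{w_x^2}{m_x}\Big)^{1/2}.\tag{4}$$

Let $\kappa\ge1$ be a *padding parameter* of $T$. This means that for every $\Delta>0$ there is a random partition of $T$ into cells of diameter at most $\Delta$, such that each set $B(t,\Delta/\kappa)\cap T$ lies in one cell with probability at least $1/2$. If $T$ has doubling dimension $D$, one can take $\kappa=O(1+D)$ (Gupta et al., 2003). In particular, $\kappa=O(\log 2N)$ always works.

**Theorem 4.1.** *For every $S$, $T$, $c$, $k$ and $d$,*
$$\frac{\Psi}{C\kappa}\le R^{\rm cl}_{\rm ad}\le C\Psi .$$
*The upper bound uses queries that depend on neither the labels nor the class, followed by one weighted classification problem on $T$. A design and plan with risk $O(\kappa)R^{\rm cl}_{\rm ad}$ can be found in polynomial time.*

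The learner moves labels along $\pi$ and evaluates hypotheses only at target points, so discontinuities of the hypotheses cause no bias. For the lower bound, we cut an optimal dual potential into bumps and pack them into at most $d$ groups whose signs are hard to learn. The proof is in Appendix C.

## 5 Examples

**Fixed query sets.** Suppose a fraction $1-p$ of the pool shares one location with $n$ source points. Suppose each remaining target point is at distance $1$ from all other points, and let $1\le k\le pN/2$. Spreading $q$ uniformly over the isolated points gives
$$R_{\rm rw}\le\sqrt{\frac{\log M}{2}\Big(\frac{(1-p)^2}{n}+\frac{p^2}{k}\Big)}.$$
Every fixed query set has worst-case risk $\Omega(p)$, because two hypotheses may differ only on the unqueried isolated points. For fixed $M$ and large $n$, the ratio is $\Omega(\sqrt k)$.

Similarly, take $S=\varnothing$ and let $T$ be a fine grid in $[0,1]^D$. The risk difference $\pm\min\{1,c(\cdot,A)\}$ forces risk $\Omega(k^{-1/D})$ for every fixed $A$. Algorithm 1 has risk at most $\sqrt{\log M/(2k)}$ in every dimension.

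**The factor in Theorem 4.1.** Some dependence on the geometry is necessary. Take $S=\varnothing$ and $d=k=D$, and let $T=\{0,1\}^D$ carry the normalized Hamming distance.

By Cauchy–Schwarz, the last term of (4) is at least the transported mass. The average of $m(B(t,1/4))$ is at most $De^{-D/8}$, so $r_m\ge1/4$ on almost all of $T$. Hence $\Psi\ge1/4-o(1)$.

However, a Lipschitz $\eta$ has variance $O(1/D)$ on $T$, by the Efron–Stein inequality. Replacing $\eta$ by the mean of $k$ random labels therefore gives risk $O(D^{-1/2})$. Thus $\Psi/R_{\rm ad}^{\rm cl}$ can be $\Omega(\sqrt{\log N})$.

## 6 Conclusion

Under any known convex assumption, random queries and fixed weights achieve the minimax risk of active domain adaptation, with the optimal leading constant. The guarantee holds for each source and target, but it is a worst case over tasks. For a particular class, such as noiseless thresholds, adaptive queries can still help. We do not know whether task-agnostic queries are optimal up to an absolute constant for binary classification in every metric.

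## A Proof of Theorem 3.1

We use Sion's (1958) theorem in the following form. For a continuous convex–concave function on a product of two convex sets, one of them compact, the infimum and supremum can be exchanged.

### A.1 Upper Bound

For an affine function $u$ on $[0,1]$, write $\mathbb E_au$ for its mean under the Bernoulli law with mean $a$. The variational formula for relative entropy reads
$$\mathrm{kl}(a\|b)=\sup_u\ \mathbb E_au+1-\mathbb E_be^u.\tag{5}$$
Given a design and affine scores $(u_x)$, put
$$\Gamma(a,b)=\sum_xm_x\big(\mathbb E_{a_x}u_x+1-\mathbb E_{b_x}e^{u_x}\big).$$
By (5), $\Gamma\le I$. We call $(q,u,\alpha)$, with $\alpha>0$, a *certificate of value $V$* if
$$\mu(b-a)\le V+\alpha\,(\Gamma(a,b)-L)\qquad\text{for all }(a,b)\in\mathcal K.\tag{6}$$

**Lemma A.1.** *For every design $q$ there is a random $k$-subset $A$ with $\Pr(t\in A)=q_t$ such that, for all $y\ge0$,*
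$$\mathbb E\prod_{t\in A}y_t\le\exp\sum_tq_t(y_t-1).$$

**Lemma A.2.** *A certificate of value $V$ gives a reweighting rule with weights $\omega_x=u_x(0)-u_x(1)$ and expected excess risk at most $V$.*

**Lemma A.3.** *For every $\epsilon>0$ there is a certificate of value $\Phi+\epsilon$.*

The last two lemmas give $R_{\rm rw}\le\Phi$. We now prove all three.

*Proof of Lemma A.1.* The case $k=0$ is trivial. Any vector in $[0,1]^N$ with sum $k$ is the diagonal of a rank-$k$ orthogonal projection (Horn, 1954). So there is an $N\times k$ matrix $U$ with orthonormal columns whose rows have squared norms $q_t$.

Set $\Pr(A)=\det(U_A)^2$. By Cauchy–Binet,
$$\mathbb E\prod_{t\in A}y_t=\det\big(U^\top\mathrm{diag}(y)U\big).$$
Taking $y\equiv1$ shows that the probabilities sum to one. Changing one coordinate to $y_t=0$ gives $\Pr(t\notin A)=1-q_t$. Finally, apply $\lambda\le e^{\lambda-1}$ to each eigenvalue. The trace is $\sum_tq_ty_t$, which gives the bound. ∎

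*Proof of Lemma A.2.* Draw $A$ by Lemma A.1, and set
$$Z_h=\sum_{x\in S\cup A}u_x\big(\ell(h(x),Y_x)\big),\qquad B_h=\sum_xm_x\big(\mathbb E_{g_h(x)}e^{u_x}-1\big).$$
The scores are affine, so the $\omega$-weighted empirical risk minimizer $\hat h$ maximizes $Z_h$. For the same reason,
$$\Gamma(g_{h^*},g_h)=\mathbb EZ_{h^*}-B_h.$$

Convexity of $e^{u_x}$ gives $\mathbb Ee^{u_x(\ell(h(x),Y_x))}\le\mathbb E_{g_h(x)}e^{u_x}$. The labels are independent, so using $y\le e^{y-1}$ on $S$ and Lemma A.1 on $T$ gives $\mathbb Ee^{Z_h-B_h}\le1$. Therefore
$$\mathbb E\,\Gamma(g_{h^*},g_{\hat h})=\mathbb E[Z_{h^*}-B_{\hat h}]\le\mathbb E[Z_{\hat h}-B_{\hat h}]\le\log\sum_h\mathbb Ee^{Z_h-B_h}\le L.$$
Apply (6) to $(g_{h^*},g_{\hat h})$ and take expectations. ∎

*Proof of Lemma A.3.* Substitute $y=\alpha m$ and $v_x=y_xu_x$. Let $(\alpha,y,v)$ range over the convex set given by
$$\alpha>0,\qquad y_s=\alpha\ \ (s\in S),\qquad 0<y_t\le\alpha\ \ (t\in T),\qquad\sum_ty_t=k\alpha.$$
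If $k=0$, omit the target coordinates of $y$ and $v$. The quantity $\mu(b-a)+\alpha(L-\Gamma)$ equals
$$F=\mu(b-a)+\alpha L-\sum_x\big(\mathbb E_{a_x}v_x+y_x-y_x\mathbb E_{b_x}e^{v_x/y_x}\big).$$
It is affine in $(a,b)$. It is jointly convex in $(\alpha,y,v)$, because $ye^{v/y}$ is the perspective of a convex function.

Fix $(a,b)\in\mathcal K$. By (5),
$$\inf_vF=\mu(b-a)+\alpha\Big(L-\sum_xm_x\,\mathrm{kl}(a_x\|b_x)\Big).$$
If $I(a,b)\le L$, letting $\alpha\to0$ shows that $\inf F\le\mu(b-a)\le\Phi$. If $I(a,b)>L$, some admissible design makes the bracket negative, and letting $\alpha\to\infty$ gives $\inf F=-\infty$. Sion's theorem now yields $\inf\max_{\mathcal K}F\le\Phi$. ∎

### A.2 Lower Bound

We prove that for every $\delta\in(0,1)$,
$$R_{\rm ad}\ge(1-\delta)\Big(1-\exp\Big(-\frac{\delta^2L}{5(2+\log(1/\delta))}\Big)\Big)\Phi.\tag{7}$$
Taking $\delta=1/2$ gives the constant bound in Theorem 3.1. Taking $\delta=2\log L/\sqrt L$ for large $L$ gives the other bound. For bounded $L$, that bound is vacuous once $C$ is large.

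**The task.** Let $(a,b)$ attain (2), and put $b'=(1-\delta)b+\delta a$. By convexity,
$$(a,b')\in\mathcal K,\qquad I(a,b')\le(1-\delta)L,\qquad\mu(b'-a)=(1-\delta)\Phi\ge0.$$
Labels lie in $\{0,1\}^M$. The hypotheses are the constant predictions $j\in[M]$, and $\ell(j,y)=y_j$.

Under $P_0$, all coordinates of $Y_x$ are independent with mean $b'_x$. The law $P_j$ is the same, except that coordinate $j$ has mean $a_x$. Then $P_j$ satisfies $\mathcal K$ with $h^*=j$, and every other hypothesis has excess risk $(1-\delta)\Phi$. It remains to bound the average of $P_j(\hat h=j)$.

**One observation.** Let $z_x$ be the log-likelihood ratio of $\mathrm{Ber}(a_x)$ to $\mathrm{Ber}(b'_x)$. Write $i_x=\mathrm{kl}(a_x\|b'_x)$ and $B=\log(1/\delta)$. By the choice of $b'$, we have $z_x\le B$.

For all real $z$,
$$z^2\le(2+z_+)(z+e^{-z}-1).$$
For $z\le0$ this follows from the Taylor series, and for $z>0$ it is equivalent to $\tanh(z/2)\le z/2$. Since $\mathbb E_{a_x}e^{-z_x}\le1$, we obtain $\mathbb E_{a_x}z_x^2\le(2+B)i_x$.

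Set $\theta=\delta/(2(2+B))$. Using $e^v\le1+v+v^2$ for $v\le1$, we get
$$\mathbb E_{a_x}e^{\theta z_x}\le\exp\big(\theta(1+\delta/2)\,i_x\big).\tag{8}$$

**The transcript.** The likelihood ratio of the learner's transcript under $P_j$ and $P_0$ is $e^{W_j}$, where $W_j=\sum_{x\in S\cup A}z_x(Y_{x,j})$. Each newly revealed label is independent of the past. By (8), the running product of the factors $\exp(\theta z_x-\theta(1+\delta/2)i_x)$ is a supermartingale under $P_j$.

Whatever the learner queries, $\sum_{x\in S\cup A}i_x\le(1-\delta)L$. Hence
$$\mathbb E_0e^{(1+\theta)W_j}=\mathbb E_je^{\theta W_j}\le M^{\theta(1-\delta/2)}.$$
By Hölder's inequality,
$$P_j(\hat h=j)\le\big(M^{1-\delta/2}P_0(\hat h=j)\big)^{\theta/(1+\theta)}.$$
Average over $j$, using concavity and $\sum_jP_0(\hat h=j)=1$. Since $\theta\le1/4$,
$$\frac1M\sum_jP_j(\hat h=j)\le M^{-\frac{\delta\theta}{2(1+\theta)}}\le\exp\Big(-\frac{\delta^2L}{5(2+B)}\Big).$$
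This proves (7). ∎

## B Proofs from Section 3.1

Let $\mathcal F$ be the set of $1$-Lipschitz functions $X\to[0,1]$. Write $w(f)=\sum_xw_xf(x)$ and $\pi(c)=\sum_{x,t}\pi_{xt}c(x,t)$.

**Lemma B.1.** *Let $w\in\mathbb R_{\ge0}^X$, and let $e:T\to[0,1]$ be $1$-Lipschitz. Over plans whose loads are at most $w$,*
$$\min_\pi\ \pi(c)+\sum_t\nu_te(t)=\max\{\mu(f)-w(f):\ f\in\mathcal F,\ f\le e\text{ on }T\}.$$

*Proof.* The dual linear program maximizes $\mu(g)-w(p)$ subject to $p\ge0$, $g\le e$ and $g_t\le p_x+c(x,t)$. Every admissible $f$ gives the dual solution $g=p=f$.

Conversely, a dual solution gives $f(x)=\max_t(g_t-c(x,t))_+$. This function is admissible, satisfies $f\le p$, and satisfies $f\ge g$ on $T$. ∎

**Lemma B.2.** *Let $\mathcal G$ be a class of $[-1,1]$-valued functions on a finite set, with pseudo-dimension at most $d$, where $d\ge1$. Let $(\gamma_{xt})$ be a nonnegative matrix with row sums $\gamma_x$, and let $\sigma_x$ be independent uniform signs. Then*
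$$\mathbb E\sup_{g\in\mathcal G}\Big|\sum_x\sigma_x\sum_t\gamma_{xt}g(t)\Big|\le C\Big(d\sum_x\gamma_x^2\Big)^{1/2}.$$

*Proof.* Put $\lambda_t=\sum_x\gamma_x\gamma_{xt}$, a measure of total mass $\sum_x\gamma_x^2$. For every function $v$, Cauchy–Schwarz gives
$$\sum_x\Big(\sum_t\gamma_{xt}v(t)\Big)^2\le\sum_t\lambda_tv(t)^2.$$
So the process has sub-Gaussian increments in $L_2(\lambda)$. For any probability measure, $\mathcal G$ has an $L_2$ cover of radius $\epsilon\le1$ and size $(C/\epsilon)^{Cd}$ (Haussler, 1995). Dudley's entropy integral, applied to $\mathcal G\cup\{0\}$, gives the claim. ∎

### B.1 Proof of Theorem 3.2

Differentiating in $b$ shows that
$$\Lambda(\omega)=\max_{b\in[0,1]}\big[\omega b+\log(1-b+be^{-\omega})\big],$$
with maximizer $b=(z-1)/\omega\in(0,1)$ when $\omega>0$. Thus $\Lambda$ is convex and nondecreasing. Hoeffding's lemma gives $\Lambda(\omega)\le\omega^2/8$.

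Let $V_R$ be the right side of (3) with $\Lambda$ replaced by $R$. For $R(\omega)=\omega^2/8$, optimizing over $\alpha$ gives $V_R=\mathrm{FTW}_\beta$ with $\beta=\sqrt{L/2}$. So $V_\Lambda\le\mathrm{FTW}_\beta$, and it suffices to prove the risk guarantee for (3).

**Feasible points are certificates.** Take a feasible point of (3) with value $V$. For $m_x>0$, set
$$\omega_x=\frac{w_x}{\alpha m_x},\qquad u_x(\ell)=\log z(\omega_x)-\omega_x\ell,$$
where $z(0)=1$. Since $\mathbb E_be^{u_x}=z(\omega_x)-\omega_xb$,
$$\mathbb E_au_x+1-\mathbb E_be^{u_x}=\omega_x(b-a)-\Lambda(\omega_x).\tag{9}$$
For $(a,b)\in\mathcal K_c$, the function $f=b-a$ is $1$-Lipschitz and at most $1$. Hence
$$\mu(f)\le w(f)+\mathrm{bias}(\pi).\tag{10}$$
Together, (9) and (10) give (6). Lemma A.2 then gives the risk guarantee. Applying (6) to an optimal pair in (2), and using $\Gamma\le I$, gives $\Phi\le V_\Lambda$.

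**The reverse inequalities.** Let $R$ be either regularizer, and put $R^*(v)=\sup_{\omega\ge0}(\omega v-R(\omega))$. Since $R$ is nondecreasing, we may treat $w$ as an upper bound on the loads. Lemma B.1 with $e\equiv1$ gives
$$V_R\le\inf_{\alpha,y,w}\ \max_{f\in\mathcal F}\ \mu(f)-w(f)+\alpha L+\sum_xy_xR(w_x/y_x).$$
Here $(\alpha,y)$ ranges as in Lemma A.3, and $w$ vanishes on $T$ if $k=0$. Exchange the infimum and maximum by Sion's theorem, and minimize as in that lemma. This yields
$$V_R\le\max\Big\{\mu(f):\ f\in\mathcal F,\ \max_{|A|=k}\sum_{x\in S\cup A}R^*(f(x))\le L\Big\}.\tag{11}$$
Let $f$ attain this maximum.

For the quadratic regularizer, $R^*(v)=2v^2$. Take $a=(1-f)/2$ and $b\equiv1/2$. Then $\mathrm{kl}(a_x\|b_x)\le f(x)^2$, so $(a,b)$ is feasible in (2). Hence $\mathrm{FTW}_\beta\le2\Phi$.

For $R=\Lambda$, we claim that each $v\in[0,1]$ equals $b-a$ for some $a,b\in[0,1]$ with $\mathrm{kl}(a\|b)\le\Lambda^*(v)$. Given $\omega>0$, take
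$$b=(z-1)/\omega,\qquad a=bze^{-\omega},\qquad u(\ell)=\log z-\omega\ell.$$
Then $\mathbb E_be^u=1$, and $e^u$ is the likelihood ratio of $\mathrm{Ber}(a)$ to $\mathrm{Ber}(b)$. By (9),
$$\mathrm{kl}(a\|b)=\omega(b-a)-\Lambda(\omega)\le\Lambda^*(b-a).$$
The difference $b-a$ is continuous in $\omega$, with limit $0$ at $0$ and limit $1$ at $\infty$. This covers $0<v<1$. The case $v=0$ is trivial, and $\Lambda^*(1)=\infty$.

Applying the claim to each $f(x)$ gives $V_\Lambda\le\Phi$. ∎

The resulting optimal pair depends on $x$ only through $f(x)$. So in the hard instance, points at distance zero have the same label law, as covariate shift requires. All pairwise risk differences in that instance are $0$ or $\pm(1-\delta)f$, and hence are $1$-Lipschitz.

### B.2 Proof of Corollary 3.3

A class of size $2^d$ has pseudo-dimension at most $d$. The lower bound therefore follows from Theorems 3.1 and 3.2.

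For the upper bound, fix $(q,\pi)$. Put $p_x=1$ on $S$ and $p_t=q_t/2$ on $T$. Draw independent indicators $\xi_x\sim\mathrm{Ber}(p_x)$, conditioned on selecting at most $k$ target points, and query the selected points.

By Markov's inequality, the conditioning event has probability at least $1/2$. Excess risk is nonnegative, so conditioning at most doubles its expectation. It therefore suffices to analyze independent indicators.

Train with weights $w_x/p_x$. By (10), the excess risk is at most
$$\mathrm{bias}(\pi)+2\sup_h\Big|\sum_xw_x\Big(\frac{\xi_x}{p_x}\ell(h(x),Y_x)-g_h(x)\Big)\Big|.$$
Symmetrize, and apply Lemma B.2 with the diagonal matrix $\gamma_x=w_x\xi_x/p_x$. Since $\mathbb E\sum_x\gamma_x^2\le2\sum_xw_x^2/m_x$, the expected supremum is at most $C(d\sum_xw_x^2/m_x)^{1/2}$. ∎

## C Proof of Theorem 4.1

We solve (4) through an auxiliary convex program. For $\tau\in(0,\infty]$, let $\chi_\tau(v)=v/(v+\tau)$, and define
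$$e_\tau(t)=\min\Big\{1,\ \inf\big\{r>0:\ r^2\big(|S\cap B(t,\tfrac r2)|+\chi_\tau(r)\,|T\cap B(t,\tfrac r2)|\big)\ge1\big\}\Big\},$$
$$E_\tau(f)=\sum_{s\in S}f(s)^2+\sum_{t\in T}\chi_\tau(f(t))f(t)^2,$$
$$V(\tau)=\max\{\mu(f):\ f\in\mathcal F,\ f\le e_\tau\text{ on }T,\ E_\tau(f)\le d\}.\tag{12}$$
The expression in the definition of $e_\tau$ is nondecreasing and right-continuous in $r$, so a finite infimum is attained. The function $v^3/(v+\tau)$ is convex on $[0,\infty)$, so (12) is a convex program.

The constant function $|X|^{-1/2}$ is feasible, so $|X|^{-1/2}\le V(\tau)\le1$. The function $V$ is nondecreasing. For $\gamma\ge1$, if $f$ is feasible at $\gamma^2\tau$, then $f/\gamma$ is feasible at $\tau$, because $\chi_\tau(v/\gamma)\le\gamma\chi_{\gamma^2\tau}(v)$. Hence $V(\gamma^2\tau)\le\gamma V(\tau)$, and $V$ is continuous.

For $k\ge1$ we can therefore choose $\tau$ with
$$NV(\tau)=k\tau.\tag{13}$$
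For $k=0$, take $\tau=\infty$. Fix this $\tau$ and an optimal $f$, and drop $\tau$ from the notation.

**Lemma C.1.** *Every design and plan give a learner whose expected excess risk is at most $C$ times their objective value in (4). Its queries depend only on the design.*

**Lemma C.2.** *From $f$ one can compute a design and plan with objective value at most $4V$.*

**Lemma C.3.** $R^{\rm cl}_{\rm ad}\ge V/(C\kappa)$.

Together these give $\Psi\le4V\le C\kappa R^{\rm cl}_{\rm ad}$ and $R^{\rm cl}_{\rm ad}\le C\Psi$. Equation (13) is solved by bisection, and a sufficiently accurate solution changes only the constants. This proves the theorem, given the lemmas.

### C.1 Proof of Lemma C.1

Sample as in Appendix B.2. Again it suffices to analyze independent indicators.

If $r_m(t)=1$, put $\hat\eta(t)=0$. Otherwise, let $B_t$ be a ball attaining $r_m(t)$, and put $\hat\eta(t)=\sum_{x\in B_t}\xi_xY_x/p(B_t)$. Its bias is at most the radius of $B_t$, and its variance is at most $1/p(B_t)\le2/m(B_t)$. In both cases,
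$$\mathbb E|\hat\eta(t)-\eta(t)|\le2r_m(t).$$

Define the transported labels
$$\zeta(t)=\sum_x\pi_{xt}\frac{\xi_xY_x}{p_x}+\nu_t\hat\eta(t),$$
and output a maximizer of $\sum_th(t)\zeta(t)$. The target error of $h$ is $(1-\mu(h\eta))/2$. So the excess risk is at most $\sup_h|\sum_th(t)(\zeta(t)-\eta(t)/N)|$. This in turn is at most
$$\pi(c)+\sum_t\nu_t|\hat\eta(t)-\eta(t)|+\sup_h\Big|\sum_x\Big(\frac{\xi_xY_x}{p_x}-\eta(x)\Big)\sum_t\pi_{xt}h(t)\Big|.$$
Symmetrize the last term, and apply Lemma B.2 with $\gamma_{xt}=\pi_{xt}\xi_x/p_x$. Its expectation is at most $C(d\sum_xw_x^2/m_x)^{1/2}$. ∎

### C.2 Proof of Lemma C.2

Set $q_t=\chi(f(t))$. Then $\sum_tq_t\le NV/\tau=k$. Increasing $q$ until equality holds can only lower (4), so we work with this $q$. Note that $E(f)=\sum_xm_xf(x)^2$.

Let $\bar e(t)=\min_{t'\in T}(e(t')+c(t,t'))$. This function is $1$-Lipschitz, and it imposes the same constraint on $\mathcal F$ as $e$ does.

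The zero function satisfies the energy constraint strictly. Hence that constraint has a Lagrange multiplier $\alpha\ge0$ with $\alpha E(f)=\alpha d$. Put $\bar w=\alpha\nabla E(f)$. Then $f$ maximizes $\mu(g)-\bar w(g)$ over $g\in\mathcal F$ with $g\le\bar e$ on $T$. Differentiating $E$ gives
$$2\alpha m_xf(x)\le\bar w_x\le3\alpha m_xf(x).$$

Lemma B.1 gives a plan with loads $w\le\bar w$ and
$$\pi(c)+\sum_t\nu_t\bar e(t)=V-\bar w(f).\tag{14}$$
Thus $2\alpha d\le\bar w(f)\le V$, and
$$\Big(d\sum_xw_x^2/m_x\Big)^{1/2}\le3\alpha d\le\tfrac32V.$$

It remains to show that $r_m(t)\le2\bar e(t)$ whenever $\nu_t>0$. Since $V-\bar w(f)\le\pi(c)+\sum_t\nu_tf(t)$, equality (14) forces $f(t)=\bar e(t)$ at such a point. Choose $t'$ with $\bar e(t)=e(t')+c(t,t')$. The Lipschitz property then gives $f(t')=e(t')$. Call this value $r$.

If $r=1$, then $r_m(t')\le r$. If $r<1$, then $f\ge r/2$ on $B(t',r/2)$, so $q\ge\chi(r)/2$ there. The definition of $e$ now gives $m(B(t',r/2))\ge1/(2r^2)$, and hence $r_m(t')\le2r$.

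Since $r_m$ is $1$-Lipschitz, $r_m(t)\le2\bar e(t)$. By (14), the objective is at most $2V+\frac32V$. ∎

### C.3 Proof of Lemma C.3

Put $\epsilon=1/(256\kappa)$.

**Cutting $f$ into bumps.** For $\rho=2^{-i}$ with $i\ge1$, let $T_\rho=\{t:\rho<f(t)\le2\rho\}$. Keep only the odd or only the even values of $i$, so that $\sum_\rho\rho|T_\rho|/N\ge V/4$.

For each retained $\rho$, fix a partition with $\Delta=\rho/4$ in which at least half the points $t\in T_\rho$ are *padded*, meaning that $B(t,\Delta/\kappa)\cap T$ lies in one cell. A *core* $P$ is the set of padded points of $T_\rho$ in one cell, if that set is nonempty. Its bump and value are
$$\varphi_P(x)=(\epsilon\rho-c(x,P))_+,\qquad v_P=\epsilon\rho|P|/N\le\mu(\varphi_P).$$
Then $\epsilon V/8\le\sum_Pv_P\le\epsilon V$.

Two cores at level $\rho$ are more than $\rho/(4\kappa)$ apart. Cores at levels $\rho$ and $\rho'\le\rho/4$ are more than $\rho/2$ apart, because $f$ is Lipschitz. In both cases the distance exceeds the sum of the two bump heights. So the bumps have disjoint supports, and every signed sum of them is $1$-Lipschitz.

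**Information in a bump.** For $t\in P$, the support of $\varphi_P$ lies in $B=B(t,\rho/2)$. Since $\rho<e(t)$,
$$\rho^2\big(|S\cap B|+\chi(\rho)|T\cap B|\big)<1.\tag{15}$$
On this support $f\ge\rho/2$, so $\varphi_P\le2\epsilon f$.

Call $P$ *high* if $\rho\ge\tau$, and *low* otherwise. Define
$$E_P=\sum_{x\in X}\varphi_P(x)^2,\quad\lambda_P=0\quad\text{(high)},\qquad E_P=\sum_{s\in S}\varphi_P(s)^2,\quad\lambda_P=k\epsilon^2\rho^2\quad\text{(low)}.$$
For a high core, $\chi(\rho)\ge1/2$, and $\chi(f)\ge1/3$ on the support of its bump. So (15) and $E(f)\le d$ give
$$E_P\le2\epsilon^2\ \text{ for every core},\qquad\sum_PE_P\le12\epsilon^2d.\tag{16}$$

Suppose $k\ge1$. For a low core, (13) gives $\chi(\rho)\ge\rho/(2\tau)=k\rho/(2NV)$. Combining this with (15), and then with $E(f)\le d$, gives
$$v_P\lambda_P\le2\epsilon^3V,\qquad\sum_Pv_P\lambda_P\le2\epsilon^3dV.\tag{17}$$
These bounds are trivial if $k=0$.

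Discard the cores with $\lambda_P>32\epsilon^2d$. By (17), their total value is at most $\epsilon V/16$. The remaining cores have total value at least $\epsilon V/16$.

**Packing the bumps into $d$ groups.** For a group $G$ of cores, let $E(G)$ and $v(G)$ be the sums of $E_P$ and $v_P$, and let $\lambda(G)=\max_{P\in G}\lambda_P$. Process the remaining cores in any order. Start a new group whenever adding the next core would violate one of
$$E(G)\le48\epsilon^2,\qquad v(G)\lambda(G)\le128\epsilon^3V.\tag{18}$$
A single core satisfies both conditions, by (16) and (17).

Each time a group is closed, consider it together with the next core. Every core lies in at most two of these extended groups.

- An extended group that violates the first condition has energy above $48\epsilon^2$. By (16), there are fewer than $d/2$ of these.
- An extended group that violates the second has value above $4\epsilon V/d$. The total value is at most $\epsilon V$, so there are fewer than $d/2$ of these.

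Hence there are at most $d$ groups.

**Testing the signs.** Draw independent uniform signs $\sigma_G$, and set
$$\eta_\sigma=\sum_G\sigma_G\sum_{P\in G}\varphi_P.$$
Let $\mathcal H$ consist of the classifiers that are constant on the support of each group and equal to $+1$ elsewhere. It has VC dimension at most $d$ and contains a Bayes classifier. A wrong sign on $G$ costs at least $v(G)$.

Fix an adaptive learner. Let $n_G$ be the expected fraction of the budget it spends in the support of $G$, averaged over $\sigma$, with $n_G=0$ if $k=0$. Then $\sum_Gn_G\le1$.

For $0\le\varphi\le1/2$, the relative entropy between signs with means $\varphi$ and $-\varphi$ is at most $3\varphi^2$. Compare the transcript under $\sigma$ with the transcript when $\sigma_G$ is flipped. By the chain rule, their relative entropy, averaged over $\sigma$, is at most
$$3\big(E(G)+\lambda(G)n_G\big).$$

By (18), the groups with $\lambda(G)n_G>1/12$ have total value at most
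$$12\sum_Gv(G)\lambda(G)n_G\le1536\,\epsilon^3V\le\epsilon V/32.$$
For every other group, the average relative entropy is at most $1/2$. By the inequalities of Pinsker and Jensen, the learner gets its sign wrong with probability at least $1/4$.

These groups have total value at least $\epsilon V/32$. Therefore $R^{\rm cl}_{\rm ad}\ge\epsilon V/128$. ∎
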